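\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathfrak{r}}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A short proof of familywise error control for winsorized step-down tests in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kock and Preinerstorfer showed that step-down tests built from quantile-winsorized means approximately control the familywise error rate under adversarial contamination, with $m>2$ moments and exponentially many hypotheses. We derive all six of their bounds, for one and for two samples, from a single inequality, under the same assumptions and with error terms no larger than theirs. Two lemmas suffice, and both are proved here. The only outside results used are the classical central limit theorem and the inequalities of Bernstein, Nazarov, and Khatri--\v{S}id\'ak.
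\end{abstract}

\section{Introduction}

Trimming and winsorizing protect estimators of a mean against heavy tails and against an adversary who replaces part of the sample, cf.~\cite{LM21}. They also make Gaussian approximations available in much higher dimensions than is possible for heavy-tailed arithmetic means, cf.~\cite{LL24}, \cite{Res24}, and \cite{KP25}. Combining such approximations with the step-down method of \cite{RW05}, as \cite{CCK13} did for arithmetic means, \cite{KP26b} obtained three one-sample and three two-sample multiple testing procedures. Their main result, stated in their Theorems 2.1, 2.2, 2.4, and 3.6--3.8, is a finite sample bound on the familywise error rate (FWER) of each procedure.

Their proof has several layers. From \cite{KP25} it takes a Gaussian approximation for winsorized means, a deviation bound for the winsorized covariance matrix, and a second Gaussian approximation for the normalized statistics. The first of these is obtained by passing from empirical to population quantiles and applying the central limit theorem of \cite{CCKK22}. A perturbation lemma and a comparison of critical values come from \cite{KP26a}. Two-sample versions of the approximations, the covariance bound, and the comparison are then established before the procedures are treated in turn.

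The present paper gives a direct proof, based on four observations.
\begin{enumerate}
\item In each coordinate, the winsorized contaminated sample and the clean sample truncated at a fixed level obey the same bound and \emph{agree in all but a few entries}. This controls means and covariances together, and population quantiles never enter (Lemma~\ref{lem:count}).
\item One estimate for bounded summands (Lemma~\ref{lem:gauss}) serves both as central limit theorem and as Gaussian comparison inequality. It does not depend on the number of summands, so two samples of arbitrary sizes can be treated as one sum.
\item The estimated standard deviations can be removed by slightly shrinking the bootstrap covariance matrix. No approximation for normalized statistics, and no tail bound for their numerators, is needed.
\item For all procedures, a false rejection implies one and the same event, up to a Monte Carlo error of known probability.
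\end{enumerate}

The closest precursor of Lemma~\ref{lem:count} is the work of \cite{Res24}, who, following \cite{OR23}, compares trimmed means with truncated means. The idea of counting exceedances instead of locating quantiles is theirs. Resende's Theorem~2.1 concerns non-normalized trimmed means of one sample at a particular trimming level, and relies on \cite{CCKK22}. Here the count is turned into an entrywise comparison of two samples, which also handles the covariance estimator and all tuning parameters.

Bounds of the type in Lemma~\ref{lem:gauss} are known, cf.~\cite{CCKK22}, and its proof below assembles known devices. These are the smooth maximum as used by \cite{CCK13}, the self-bounding argument along an interpolation path of \cite{CCK17}, and the cancellation of third derivatives by exchangeability, for which see \cite{FK21}, Lemma~A.1 of \cite{CCKK22}, \cite{IK25}, and \cite{CCKK26}. The last paper obtains sharper rates by a much longer argument, which is not needed here. The step-down reduction is that of \cite{RW05}, and the binomial argument for simulated critical values is that of \cite{KP26b}.

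Sections~\ref{sec:one} and~\ref{sec:two} state the one-sample and two-sample theorems. Appendix~\ref{app:aux} contains the two lemmas, and Appendix~\ref{app:main} proves both theorems at once.

\section{Multiple testing with one contaminated sample}\label{sec:one}

\subsection{Observational setting}

Throughout, $d\ge2$ and $[d]:=\{1,\dots,d\}$. The largest absolute entry of a vector or matrix is denoted by $\|\cdot\|$, and $\|x\|_A:=\max_{j\in A}|x_j|$ for $\emptyset\ne A\subseteq[d]$. The $p$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge p\}$. The assumptions, estimators, and procedures are those of \cite{KP26b}.

\begin{assumption}\label{ass:X}
The vectors $X_1,\dots,X_{n_X}$, $n_X>3$, are i.i.d.~in $\R^d$ with mean $\mu^X$ and covariance matrix $\Sigma^X$. For some $m_X\in(2,\infty)$ and $b_1^X,b_2^X\in(0,\infty)$,
\[
\Sigma^X_{jj}\ge(b_1^X)^2\quad\text{and}\quad \E|X_{1j}-\mu_j^X|^{m_X}\le(b_2^X)^{m_X}\qquad\text{for all }j\in[d].
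\]
One observes random vectors $\tilde X_1,\dots,\tilde X_{n_X}$ such that $\tilde X_i\ne X_i$ for at most $\overline\eta_Xn_X$ indices $i$, where $\overline\eta_X\in[0,1/2)$ is known and non-random.
\end{assumption}

The hypotheses are $\mathsf H_{0,j}:\mu^X_j=0$, $j\in[d]$, and $J:=\{j:\mu_j^X=0\}$ indexes the true ones.

\subsection{Winsorized estimators and normalized statistics}

Fix tuning parameters $\lambda_{1,X},\lambda_{1,X}'>1$ and $\lambda_{2,X},\lambda_{2,X}'>0$, and define the winsorization fractions
\[
\eps_X:=\lambda_{1,X}\overline\eta_X+\lambda_{2,X}\frac{\log(dn_X)}{n_X},\qquad
\eps_X':=\lambda_{1,X}'\overline\eta_X+\lambda_{2,X}'\frac{\log(d^2n_X)}{n_X}.
\]
For $\epsilon\in(0,1/2)$, let $W_{ij}(\epsilon)$ be the projection of $\tilde X_{ij}$ onto the interval from the $\lceil\epsilon n_X\rceil$th smallest to the $\lceil\epsilon n_X\rceil$th largest of $\tilde X_{1j},\dots,\tilde X_{n_Xj}$. (The upper endpoint is the order statistic of rank $\lfloor(1-\epsilon)n_X\rfloor+1$.) If $\eps_X,\eps_X'<1/2$, put
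\[
S^{\dagger,X}:=n_X^{-1/2}\sum_{i=1}^{n_X}W_i(\eps_X),
\]
and let $\tilde\Sigma^X$ be the sample covariance matrix, with divisor $n_X$, of the vectors $W_i(\eps_X')$.

In this section, $S^\dagger:=S^{\dagger,X}$ and $\tilde\Sigma:=\tilde\Sigma^X$. With $\tilde\sigma_j:=\tilde\Sigma_{jj}^{1/2}$, the test statistics and the estimated correlation matrix are
\begin{equation}\label{eq:S}
S_j:=S_j^\dagger/\tilde\sigma_j\qquad\text{and}\qquad\tilde R_{jk}:=\tilde\Sigma_{jk}/(\tilde\sigma_j\tilde\sigma_k).
\end{equation}
When a denominator vanishes we set $S_j:=0$ and $\tilde R_{jk}:=\mathbf 1\{j=k\}$, respectively, so that $\tilde R$ is always a correlation matrix.

\subsection{Step-down procedures and their guarantees}

Fix $\alpha\in(0,1)$. For a correlation matrix $R$, let $c_A(R)$ be the $(1-\alpha)$-quantile of $\|Z\|_A$, where $Z\sim\mathsf N_d(0,R)$. For an integer $B\ge2$, let $k_B-1$ be the $(1-1/B)^{1/d}$-quantile of the binomial distribution with parameters $B$ and $1-\alpha$. We only consider $B$ with $k_B\le B$.

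\begin{algo}\label{algo}
If a winsorization fraction is at least $1/2$, return $[d]$. Otherwise start from $A=[d]$. In each round, compute a critical value for $A$ and delete from $A$ every $j$ for which $|S_j|$ exceeds it. Return $A$ once it is empty or a round deletes nothing. The output is called
\begin{itemize}
\item $\hat\Pi_G$ if the critical value is $c_A(I_d)$;
\item $\hat\Pi_B$ if it is $c_A(\tilde R)$;
\item $\hat\Pi_{B,e}$ if it is the $k_B$th smallest of $\|z_1\|_A,\dots,\|z_B\|_A$, where, given the data, $z_1,\dots,z_B$ are i.i.d.~$\mathsf N_d(0,\tilde R)$ and are drawn afresh in each round.
\end{itemize}
\end{algo}

There are at most $d$ rounds, and the output is the set of hypotheses not rejected. Define
\[
\rr_X:=\left[\frac{\log^{5-2/m_X}(dn_X)}{n_X^{1-2/m_X}}\right]^{1/4}+\sqrt{n_X\log d}\;\overline\eta_X^{\,1-1/m_X}.
\]

\begin{theorem}\label{thm:one}
Under Assumption~\ref{ass:X}, with $\rr:=\rr_X$,
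\begin{equation}\label{eq:fwer}
\begin{aligned}
\P(J\not\subseteq\hat\Pi_G)&\le\alpha+C\rr,\\
\P(J\not\subseteq\hat\Pi_B)&\le\alpha+C\rr,\\
\P(J\not\subseteq\hat\Pi_{B,e})&\le\alpha+B^{-1}+C\rr,
\end{aligned}
\end{equation}
where $C$ depends only on $b_1^X$, $b_2^X$, $m_X$, and the four tuning parameters.
\end{theorem}

\begin{remark}\label{rem:compare}
In place of $\rr_X$, Theorems 2.1, 2.2, and 2.4 of \cite{KP26b} have $\mathfrak A^X_{n_X}+\mathfrak B^X_{n_X}$ or $\mathfrak A^X_{n_X}+\mathfrak B^X_{n_X}+\mathfrak C^X_{n_X}$. These are sums of non-negative terms, and both terms of $\rr_X$ occur in $\mathfrak A^X_{n_X}$. Theorem~\ref{thm:one} therefore implies those bounds; we do not claim a better rate. Their asymptotic statements follow as well, because $\rr_X\to0$ whenever
\begin{equation}\label{eq:regime}
n_X\to\infty,\qquad\sqrt{n_X\log d}\;\overline\eta_X^{\,1-1/m_X}\to0,\qquad\log(d)\big/n_X^{\frac{m_X-2}{5m_X-2}}\to0.
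\end{equation}
\end{remark}

\section{Multiple testing with two contaminated samples}\label{sec:two}

\subsection{Observational setting and statistics}

\begin{assumption}\label{ass:XY}
Assumption~\ref{ass:X} holds, and so does its counterpart with $Y$ in place of $X$. The observed samples $(\tilde X_i)_{i\le n_X}$ and $(\tilde Y_i)_{i\le n_Y}$ are independent.
\end{assumption}

The hypotheses are now $\mathsf H_{0,j}:\mu_j^X=\mu_j^Y$, and $J:=\{j:\mu^X_j=\mu_j^Y\}$. Define $\eps_Y$, $\eps_Y'$, $S^{\dagger,Y}$, $\tilde\Sigma^Y$, and $\rr_Y$ as before, with tuning parameters of their own. With $w_V:=\sqrt{n_V/(n_X+n_Y)}$ for $V\in\{X,Y\}$, set
\[
S^\dagger:=w_YS^{\dagger,X}-w_XS^{\dagger,Y},\qquad\tilde\Sigma:=w_Y^2\tilde\Sigma^X+w_X^2\tilde\Sigma^Y.
\]
If $\Sigma^X=\Sigma^Y$, the pooled estimator $\tilde\Sigma:=w_X^2\tilde\Sigma^X+w_Y^2\tilde\Sigma^Y$ may be used instead.

\subsection{Step-down procedures and their guarantees}

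Form $S$ and $\tilde R$ as in \eqref{eq:S} and run Algorithm~\ref{algo}, whose initial check now concerns all four winsorization fractions.

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:XY}, the bounds \eqref{eq:fwer} hold with $\rr:=\rr_X+\rr_Y$, where $C$ depends only on $b_1^V$, $b_2^V$, $m_V$, and the tuning parameters, for $V\in\{X,Y\}$.
\end{theorem}

As in Remark~\ref{rem:compare}, this implies Theorems 3.6--3.8 of \cite{KP26b}, and $\rr\to0$ if \eqref{eq:regime} holds for both samples. No relation between $n_X$ and $n_Y$ is required.

\section{Conclusion}

Contamination, heavy tails, and data-dependent winsorization points enter the proof only through a count of the entries in which two bounded samples differ. After that count, what remains is a statement about bounded independent summands, which is the same for one or two samples and for all three kinds of critical values.

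\begin{thebibliography}{99}\small
\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., G. Lugosi, and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.
\bibitem[Chernozhukov et al.(2013)]{CCK13} Chernozhukov, V., D. Chetverikov, and K. Kato (2013): ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Annals of Statistics}, 41, 2786--2819.
\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., D. Chetverikov, and K. Kato (2017): ``Central limit theorems and bootstrap in high dimensions,'' \emph{Annals of Probability}, 45, 2309--2352.
\bibitem[Chernozhukov et al.(2022)]{CCKK22} Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022): ``Improved central limit theorem and bootstrap approximations in high dimensions,'' \emph{Annals of Statistics}, 50, 2562--2586.
\bibitem[Chernozhukov et al.(2026)]{CCKK26} Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026): ``Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions,'' arXiv:2611.21474.
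\bibitem[Fang and Koike(2021)]{FK21} Fang, X. and Y. Koike (2021): ``High-dimensional central limit theorems by Stein's method,'' \emph{Annals of Applied Probability}, 31, 1660--1686.
\bibitem[Imai and Koike(2025)]{IK25} Imai, S. and Y. Koike (2025): ``Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels,'' arXiv:2504.10866.
\bibitem[Khatri(1967)]{Kha67} Khatri, C. G. (1967): ``On certain inequalities for normal distributions and their applications to simultaneous confidence bounds,'' \emph{Annals of Mathematical Statistics}, 38, 1853--1867.
\bibitem[Kock and Preinerstorfer(2025)]{KP25} Kock, A. B. and D. Preinerstorfer (2025): ``High-dimensional Gaussian and bootstrap approximations for robust means,'' preprint.
\bibitem[Kock and Preinerstorfer(2026a)]{KP26a} Kock, A. B. and D. Preinerstorfer (2026a): ``Robustness for free: asymptotic size and power of max-tests in high dimensions,'' preprint.
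\bibitem[Kock and Preinerstorfer(2026b)]{KP26b} Kock, A. B. and D. Preinerstorfer (2026b): ``Adversarially robust multiple testing in high dimensions,'' arXiv preprint, July 2026.
\bibitem[Liu and Lopes(2024)]{LL24} Liu, M. and M. E. Lopes (2024): ``Robust max statistics for high-dimensional inference,'' arXiv:2409.16683.
\bibitem[Lugosi and Mendelson(2021)]{LM21} Lugosi, G. and S. Mendelson (2021): ``Robust multivariate mean estimation: the optimality of trimmed mean,'' \emph{Annals of Statistics}, 49, 393--410.
\bibitem[Nazarov(2003)]{Naz03} Nazarov, F. (2003): ``On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 169--187.
\bibitem[Oliveira and Resende(2023)]{OR23} Oliveira, R. I. and L. Resende (2023): ``Trimmed sample means for robust uniform mean estimation and regression,'' arXiv preprint.
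\bibitem[Resende(2024)]{Res24} Resende, L. (2024): ``Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means,'' arXiv:2410.22085, version of July 2026.
\bibitem[Romano and Wolf(2005)]{RW05} Romano, J. P. and M. Wolf (2005): ``Exact and approximate stepdown methods for multiple hypothesis testing,'' \emph{Journal of the American Statistical Association}, 100, 94--108.
\bibitem[\v{S}id\'ak(1967)]{Sid67} \v{S}id\'ak, Z. (1967): ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{Journal of the American Statistical Association}, 62, 626--633.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}\label{app:aux}

We use three standard inequalities. Let $R$ be a correlation matrix, $Z\sim\mathsf N_d(0,R)$, and $\emptyset\ne A\subseteq[d]$. The inequality of \cite{Kha67} and \cite{Sid67} states that $\P(\|Z\|_A\le t)\ge\prod_{j\in A}\P(|Z_j|\le t)$, so that
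\begin{equation}\label{eq:sidak}
c_A(R)\le c_A(I_d).
\end{equation}
The inequality of \cite{Naz03}, cf.~Lemma~A.1 of \cite{CCK17}, applied to $(\pm Z_j)_{j\in A}$, gives an absolute constant $C$ such that
\begin{equation}\label{eq:naz}
\P(t\le\|Z\|_A\le t+x)\le Cx\sqrt{\log d}\qquad(t\in\R,\ x\ge0).
\end{equation}
Finally, let $\zeta_i$ be finitely many independent vectors in $\R^p$ with $\|\zeta_i\|\le a$ and $\max_j\sum_i\E\zeta_{ij}^2\le v$. Bernstein's inequality (\citealp{BLM13}, Section 2.8), applied to each entry, gives
\begin{equation}\label{eq:bern}
\P\Big(\Big\|\sum_i(\zeta_i\zeta_i^\top-\E\zeta_i\zeta_i^\top)\Big\|>x\Big)\le2p^2\exp\Big(-\frac{x^2}{2a^2(v+x)}\Big)\qquad(x>0).
\end{equation}

\subsection{Winsorization and truncation}

In this subsection we consider one sample and drop the index $X$. Put
\begin{equation}\label{eq:scales}
L:=\log(dn),\quad\kappa:=\overline\eta+L/n,\quad\theta:=\sqrt n\,\kappa^{1-1/m},\quad\delta:=\kappa^{1-2/m}+(L/n)^{1/2-1/m}.
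\end{equation}

\begin{lemma}\label{lem:count}
Let Assumption~\ref{ass:X} hold with $\mu=0$ and $b_2=b\ge1$. Suppose that $\eps,\eps'<1/2$ and $\delta\le1$. Then there are centered vectors $\xi_1,\dots,\xi_n$, with $\xi_i$ a function of $X_i$, such that
\[
\|\xi_i\|\le C\delta/\sqrt L,\qquad\Big\|\Cov\Big(\sum_i\xi_i\Big)-\Sigma\Big\|\le C\delta,
\]
and, with probability at least $1-2/n$,
\[
\Big\|S^\dagger-\sum_i\xi_i\Big\|\le C\theta,\qquad\|\tilde\Sigma-\Sigma\|\le C\delta.
\]
The constant $C$ depends only on $b$, $m$, and the tuning parameters.
\end{lemma}

\begin{proof}
Let $c:=\min(\lambda_1-1,\lambda_1'-1,\lambda_2,\lambda_2')$, so that $\eps$ and $\eps'$ both lie in $[\overline\eta+c\kappa,\,C\kappa]$. Define
\[
\tau:=b\,(e^{3/c}/\kappa)^{1/m},\qquad T_{ij}:=X_{ij}\mathbf 1\{|X_{ij}|\le\tau\},\qquad\xi_i:=(T_i-\E T_i)/\sqrt n.
\]
Then $\tau\ge1$, because $\kappa\le1$, and
\[
\sqrt n\,\kappa\tau\le C\theta,\qquad\kappa\tau\le\kappa\tau^2\le C\delta,\qquad\tau/\sqrt n\le C\delta/\sqrt L.
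\]
The last inequality bounds $\|\xi_i\|$. Since $|X_{ij}-T_{ij}|\le\tau^{1-m}|X_{ij}|^m$ and $|X_{ij}X_{ik}-T_{ij}T_{ik}|\le\tau^{2-m}(|X_{ij}|^m+|X_{ik}|^m)$,
\begin{equation}\label{eq:bias}
\|\E T_1\|\le\kappa\tau,\qquad\|\E T_1T_1^\top-\Sigma\|\le2\kappa\tau^2.
\end{equation}
This proves the claim on $\Cov(\sum_i\xi_i)=\Cov(T_1)$.

The count $N_j:=\#\{i:|X_{ij}|>\tau\}$ is binomial with mean at most $e^{-3/c}\kappa n$. Hence $\E e^{3N_j/c}\le e^{\kappa n}$ and $\P(N_j\ge c\kappa n)\le e^{-2\kappa n}\le(dn)^{-2}$. With probability at least $1-1/n$, therefore, $N_j<c\kappa n$ for every $j$. On this event, fix $j$ and $\epsilon\in\{\eps,\eps'\}$. Apart from fewer than $(\overline\eta+c\kappa)n\le\epsilon n$ indices $i$, we have $\tilde X_{ij}=T_{ij}\in[-\tau,\tau]$. So both winsorization points lie in $[-\tau,\tau]$. Moreover, winsorizing changes at most $2(\lceil\epsilon n\rceil-1)<2\epsilon n$ values. Thus
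\begin{quote}
$(W_{ij}(\epsilon))_{i\le n}$ and $(T_{ij})_{i\le n}$ take values in $[-\tau,\tau]$ and differ in at most $3\epsilon n$ places.
\end{quote}
It follows that
\begin{equation}\label{eq:hamming}
\Big\|\frac1n\sum_i\big(W_i(\epsilon)-T_i\big)\Big\|\le6\epsilon\tau,\qquad
\Big\|\frac1n\sum_i\big(W_i(\epsilon)W_i(\epsilon)^\top-T_iT_i^\top\big)\Big\|\le12\epsilon\tau^2.
\end{equation}
The first bounds in \eqref{eq:bias} and \eqref{eq:hamming}, with $\epsilon=\eps$, give $\|S^\dagger-\sum_i\xi_i\|\le C\theta$.

Now apply \eqref{eq:bern} to $\zeta_i=(1,T_i^\top)^\top/\sqrt n$, with $a=\tau/\sqrt n\le C\delta/\sqrt L$, $v=b^2$, and $x$ a sufficiently large multiple of $\delta$. Outside an event of probability $2(d+1)^2e^{-4L}\le1/n$, all first and second empirical moments of the $T_i$ are within $C\delta$ of their expectations. By \eqref{eq:bias} and \eqref{eq:hamming}, those of the $W_i(\eps')$ are then within $C\delta$ of $0$ and $\Sigma$, respectively. Hence $\|\tilde\Sigma-\Sigma\|\le C(\delta+\delta^2)\le 2C\delta$.
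\end{proof}

\subsection{Gaussian approximation and comparison}

\begin{lemma}\label{lem:gauss}
Let $R$ be a correlation matrix, $Z\sim\mathsf N_d(0,R)$, $\emptyset\ne J\subseteq[d]$, and $H(t):=\P(\|Z\|_J\le t)$. Let $\delta\in(0,1]$ and $a:=\delta/\sqrt{\log(d/\delta)}$. Suppose that $U$ is either a finite sum of independent centered vectors $\xi_i$ with $\|\xi_i\|\le a$, or a centered Gaussian vector. If $\|\Cov(U)-R\|\le\delta$, then, for an absolute constant $C_1$,
\[
\sup_{t\in\R}\big|\P(\|U\|_J\le t)-H(t)\big|\le C_1\sqrt\delta\,\log d.
\]
\end{lemma}

\begin{proof}
A vector with law $\mathsf N_d(0,\Gamma)$ is the weak limit of $N^{-1/2}\sum_{i\le N}\Gamma^{1/2}\omega_i$, with $\omega_i$ i.i.d.~uniform on $\{-1,1\}^d$. It thus suffices to treat $U=\sum_i\xi_i$. Take $Z$ independent of the $\xi_i$, and put
\[
U_s:=\sqrt s\,U+\sqrt{1-s}\,Z,\qquad\rho:=\sup_{s\in[0,1],\,t\in\R}\big|\P(\|U_s\|_J\le t)-H(t)\big|.
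\]
Let $\ell:=\log(2d)$, $\gamma:=K\sqrt{\delta\ell}$, and $\beta:=\ell/\gamma$, where $K\ge1$ is chosen at the end. Constants $C$ in this proof are absolute and do not depend on $K$. Note that
\begin{equation}\label{eq:param}
1/\gamma\le\beta,\qquad\beta/\gamma=1/(K^2\delta),\qquad\beta^2a^2\le2\delta,\qquad2a\le3\gamma.
\end{equation}

\textbf{Step 1: smoothing.} Let $y$ range over the signed unit vectors $\pm e_j$, $j\in J$. Fix a smooth $g:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $t\in\R$ define
\[
F(x):=\frac1\beta\log\sum_ye^{\beta y^\top x},\qquad h(x):=g\Big(\frac{F(x)-t}\gamma\Big),\qquad\chi(x):=\mathbf 1\big\{\big|\|x\|_J-t\big|\le5\gamma\big\}.
\]
Since $\|x\|_J\le F(x)\le\|x\|_J+\gamma$,
\begin{equation}\label{eq:sandwich}
\mathbf 1\{\|x\|_J\le t\}\le h(x)\le\mathbf 1\{\|x\|_J\le t+2\gamma\}.
\end{equation}
In particular, the derivatives of $h$ vanish at $x+w$ whenever $\chi(x)=0$ and $\|w\|\le2a$.

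Let $\pi_x$ be the probability with $\pi_x(y)\propto e^{\beta y^\top x}$. Then $\nabla F(x)$ is the mean of $y$ under $\pi_x$, and $\nabla^2F(x)$ is $\beta$ times its covariance matrix. The absolute entries of these sum to at most $1$ and $2\beta$, so
\begin{equation}\label{eq:d2}
\sum_{j,k}|\partial_j\partial_kh(x)|\le C\frac\beta\gamma\,\chi(x)=\frac{C}{K^2\delta}\,\chi(x).
\end{equation}
Likewise, the directional derivative $\partial_v^kF(x)$ is $\beta^{k-1}$ times the $k$th cumulant of $y^\top v$ under $\pi_x$. For $k\le4$ it is therefore bounded in absolute value by $C\beta^{k-1}[\sum_y\pi_x(y)(y^\top v)^4]^{k/4}$. The chain rule and $1/\gamma\le\beta$ give $|\partial_v^4h(x)|\le C\beta^3\gamma^{-1}\sum_y\pi_x(y)(y^\top v)^4$. If $\|v\|,\|w\|\le2a$, then $(y^\top v)^2\le4a^2$ and $\pi_{x+w}\le e^{4\beta a}\pi_x\le C\pi_x$. Hence, by \eqref{eq:param},
\begin{equation}\label{eq:d4}
|\partial_v^4h(x+w)|\le\frac C{K^2}\,\chi(x)\sum_y\pi_x(y)(y^\top v)^2.
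\end{equation}

\textbf{Step 2: interpolation.} Let $(\xi_i^*)$ be a copy of $(\xi_i)$, independent of everything else. For $s\in(0,1)$ put
\[
D_i:=\xi_i^*-\xi_i,\qquad M:=\frac12\sum_iD_iD_i^\top,\qquad f_i(u):=\E h(U_s+u\sqrt s\,D_i).
\]
Interchanging $\xi_i$ and $\xi_i^*$ shows that $f_i(u)=f_i(1-u)$. Thus $f_i(1)=f_i(0)$ and $f_i'''(1/2)=0$, and Taylor's formula gives
\[
\big|f_i'(0)+\tfrac12f_i''(0)\big|\le\sup_{[0,1]}|f_i'''|\le\sup_{[0,1]}|f_i^{(4)}|.
\]
With $\langle\cdot,\cdot\rangle$ the entrywise inner product, $\sum_if_i'(0)=-\sqrt s\,\E[U^\top\nabla h(U_s)]$ and $\frac12\sum_if_i''(0)=s\,\E\langle M,\nabla^2h(U_s)\rangle$. Gaussian integration by parts in $Z$ now yields
\begin{align*}
2s\frac{\mathrm d}{\mathrm ds}\E h(U_s)&=\sqrt s\,\E[U^\top\nabla h(U_s)]-s\,\E\langle R,\nabla^2h(U_s)\rangle\\
&=s\,\E\langle M-R,\nabla^2h(U_s)\rangle-\sum_i\big(f_i'(0)+\tfrac12f_i''(0)\big).
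\end{align*}
Apply \eqref{eq:d2} to the first term, and \eqref{eq:d4} to $f_i^{(4)}(u)=s^2\,\E\,\partial_{D_i}^4h(U_s+u\sqrt s\,D_i)$. Since $\sum_i(y^\top D_i)^2\le2\|M\|\le2+2\|M-R\|/\delta$ for every $y$, we obtain
\begin{equation}\label{eq:deriv}
\Big|\frac{\mathrm d}{\mathrm ds}\E h(U_s)\Big|\le\frac C{K^2}\,\E\Big[\chi(U_s)\Big(1+\frac{\|M-R\|}\delta\Big)\Big].
\end{equation}

\textbf{Step 3: solving for $\rho$.} We have $\E M=\Cov(U)$, whose diagonal entries are at most $2$. So \eqref{eq:bern}, applied to $\zeta_i=D_i/\sqrt2$, gives $\P(\|M-\E M\|>u\delta)\le2d^2(\delta/d)^{u/12}$ for $u\ge1$. Integrating over $u\ge24$,
\[
\E\big(\|M-R\|/\delta-25\big)_+\le C\delta^2\le C\gamma\sqrt\ell.
\]
Also $\E\chi(U_s)\le2\rho+C\gamma\sqrt\ell$, by \eqref{eq:naz}. The right-hand side of \eqref{eq:deriv} is therefore at most $CK^{-2}(\rho+\gamma\sqrt\ell)$, uniformly in $s$ and $t$. Integrating from $U_0=Z$ and using \eqref{eq:sandwich} and \eqref{eq:naz}, we get
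\[
\rho\le C\gamma\sqrt\ell+CK^{-2}(\rho+\gamma\sqrt\ell).
\]
Choose $K$ such that $CK^{-2}\le1/2$. Then $\rho\le(2C+1)\gamma\sqrt\ell=(2C+1)K\sqrt\delta\,\log(2d)$.
\end{proof}

\section{Proofs for results in Sections~\ref{sec:one} and~\ref{sec:two}}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
We may assume that $J\ne\emptyset$ and that all winsorization fractions are below $1/2$, since otherwise no true hypothesis is rejected. We may also assume that $\rr\le1$.

\textbf{Step 1: reduction to one event.} Put $\hat c:=c_J(\tilde R)$. We claim that it suffices to prove
\begin{equation}\label{eq:key}
\P(\|S\|_J>\hat c)\le\alpha+C\rr.
\end{equation}
In the first round that deletes an element of $J$, the current set $A$ contains $J$, and $\|S\|_J$ exceeds the critical value. By \eqref{eq:sidak}, $c_A(I_d)\ge c_A(\tilde R)\ge\hat c$, which settles $\hat\Pi_G$ and $\hat\Pi_B$.

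For $\hat\Pi_{B,e}$, draw $d$ batches $z_1,\dots,z_B$ in advance. Given the data, the numbers of draws with $\|z_i\|_J<\hat c$ in these batches are independent and binomial with parameters $B$ and $1-\alpha$. By the definition of $k_B$, all $d$ numbers are below $k_B$ with probability at least $1-1/B$. In that case, every critical value computed for a set $A\supseteq J$ is at least $\hat c$. This proves the claim.

\textbf{Step 2: normalization.} Let $V$ range over the samples present. In every case considered, $S^\dagger=\sum_Vu_VS^{\dagger,V}$ and $\tilde\Sigma=\sum_Vv_V\tilde\Sigma^V$, with deterministic weights satisfying $v_V\ge0$ and
\[
\sum_Vu_V^2=\sum_Vv_V=1,\qquad\sum_Vu_V^2\Sigma^V=\sum_Vv_V\Sigma^V=:R,\qquad\sum_Vu_V\sqrt{n_V}\,\mu_j^V=0\quad(j\in J).
\]
Subtract $\mu^V$ from the clean and observed vectors of sample $V$, and divide coordinate $j$ by $R_{jj}^{1/2}\ge\min_Vb_1^V$. This changes neither $(S_j)_{j\in J}$ nor $\tilde R$. Keeping the set $J$ fixed, we may thus assume that $\mu^V=0$, that $R$ is a correlation matrix, and that the moment bounds hold with $b:=\max_Vb_2^V/\min_Vb_1^V\ge1$.

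With two samples, \eqref{eq:key} depends only on the joint law of the observed samples, which is a product. We may therefore take $(X_i,\tilde X_i)_{i\le n_X}$ independent of $(Y_i,\tilde Y_i)_{i\le n_Y}$.

\textbf{Step 3: passage to bounded summands.} Let $\delta_V$ and $\theta_V$ be the quantities in \eqref{eq:scales} for sample $V$. Suppressing $V$ on the other symbols, the first term of $\rr_V$ equals $L(L/n)^{(1-2/m)/4}$, and $\rr_V\le1$ forces $L\le n$. Using also $\log d\le L\le n\kappa$,
\begin{align*}
\theta_V\sqrt{\log d}&\le\sqrt{n\log d}\;\overline\eta^{\,1-1/m}+L(L/n)^{1/2-1/m}\le\rr_V,\\
\sqrt{\delta_V}\,\log d&\le\theta_V\sqrt{\log d}+L(L/n)^{(1-2/m)/4}\le2\rr_V.
\end{align*}
Let $C_0\ge1$ bound the constants of Lemma~\ref{lem:count} for the samples present, and set $\delta:=C_0\sum_V\delta_V$ and $\theta:=C_0\sum_V\theta_V$. Then
\begin{equation}\label{eq:rates}
\sqrt\delta\,\log d+\theta\sqrt{\log d}+\sum_V1/n_V\le C\rr.
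\end{equation}
Put $\rho:=C_1\sqrt{3\delta}\,\log d$. By \eqref{eq:rates}, inequality \eqref{eq:key} holds trivially for large $C$ unless $\delta\le1/3$ and $\alpha+\rho<1$, which we now assume.

Take the vectors $\xi_i^V$ from Lemma~\ref{lem:count}, and let $U:=\sum_V\sum_iu_V\xi_i^V$. The summands are independent and centered, and $\|\Cov(U)-R\|\le\delta$. Since $\delta\ge\delta_V\ge1/n_V$,
\[
\|u_V\xi_i^V\|\le\delta/\sqrt{\log(dn_V)}\le\delta/\sqrt{\log(d/\delta)}.
\]
So Lemma~\ref{lem:gauss} applies to $U$. Moreover, on an event $G$ with $\P(G^c)\le\sum_V2/n_V$,
\[
\|S^\dagger-U\|\le\theta\qquad\text{and}\qquad\|\tilde\Sigma-R\|\le\delta.
\]

\textbf{Step 4: the critical value.} Let $H$ be as in Lemma~\ref{lem:gauss}, and let $q$ be its $(1-\alpha-\rho)$-quantile, a deterministic number. On $G$ we have $|\tilde\sigma_j\tilde\sigma_k-1|\le\delta$ for all $j,k$. As $|\tilde R_{jk}|\le1$, this gives
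\[
\|(1-\delta)\tilde R-R\|\le\|(1-\delta)\tilde R-\tilde\Sigma\|+\delta\le3\delta.
\]
For fixed data, $\sqrt{1-\delta}\,\hat c$ is the $(1-\alpha)$-quantile of $\|\cdot\|_J$ under $\mathsf N_d(0,(1-\delta)\tilde R)$. The Gaussian case of Lemma~\ref{lem:gauss}, with $3\delta$ in place of $\delta$, shows that $H(\sqrt{1-\delta}\,\hat c)\ge1-\alpha-\rho$ on $G$, and hence $\sqrt{1-\delta}\,\hat c\ge q$. Consequently, on $G\cap\{\|S\|_J>\hat c\}$,
\[
\|U\|_J+\theta\ge\|S^\dagger\|_J\ge\sqrt{1-\delta}\,\|S\|_J>q.
\]
Lemma~\ref{lem:gauss} for $U$, followed by \eqref{eq:naz}, now yields
\[
\P(\|S\|_J>\hat c)\le\P(G^c)+1-H(q-\theta)+\rho\le\alpha+2\rho+C\theta\sqrt{\log d}+\sum_V2/n_V.
\]
Together with \eqref{eq:rates}, this proves \eqref{eq:key}.
\end{proof}

\end{document}
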